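# Quasi-Uniform Sampling of Fat Triangles via a Simple Recursion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $n$ triangles of bounded fatness in the plane and a parameter $1\le L\le n$, one can sample in polynomial time a subfamily that covers every point lying in at least $L$ of the triangles, and that contains each triangle with probability $O(\log\log\log n)/L$. We give a simpler proof of this theorem of Varadarajan. A uniform sample goes directly into the output. The points it misses keep half their depth in a subfamily to which each triangle belongs with probability at most $1/4$, and we recurse on that subfamily. The analysis consists of one expectation bound and one induction. It needs no Chernoff bound, no count of shallow cells, and no control of errors accumulating over rounds.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Geometrical problems and computations

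**General Terms:** Algorithms, Theory

**Keywords:** Epsilon nets, quasi-uniform sampling, weighted set cover

## 1. INTRODUCTION

The weighted set cover problem asks for a cheapest subfamily of a given family of sets that covers a given ground set. For arbitrary sets, a logarithmic approximation factor is the best one can expect in polynomial time. When the ground set consists of points in the plane and the sets are simple geometric objects, better factors can often be obtained by rounding the linear programming relaxation with the help of *nets* [5, 10].

The *depth* of a point in a family of objects is the number of objects containing it, and the point is *$L$-deep* if this number is at least $L$. An $\frac Ln$-net of a family of $n$ objects is a subfamily that covers all the $L$-deep points. Clarkson and Varadarajan [9] showed that objects whose unions have low complexity admit small nets, and Aronov, Ezra, and Sharir [3] improved the bound. Simple constructions of small nets have since been found [13, 15].

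These results bound the size of a net but not its weight. To handle weights, Varadarajan [16] introduced *quasi-uniform sampling*, in which the net is random and each individual object belongs to it with probability not much above $1/L$. His main theorem concerns fat triangles. A triangle is *$\rho$-fat* if the radius of its smallest enclosing circle is at most $\rho$ times its inradius. Throughout, $\rho$ is a constant, triangles are closed, a family may contain repeated triangles, and logarithms inside $O(\cdot)$ are taken to be at least 1.

**Theorem 1 (Varadarajan [16]).** *Given a family $T$ of $n$ $\rho$-fat triangles in the plane and a parameter $1\le L\le n$, a randomized polynomial time algorithm finds a subfamily $T'\subseteq T$ that always covers all $L$-deep points of $T$ and satisfies*

$$\Pr[t\in T']\le \frac{O(\log\log\log n)}{L}\qquad\text{for every }t\in T.$$

The proof in [16] thins the family in rounds, each of which reduces the guaranteed depth from $\alpha$ to $\log\alpha$. A round treats each dyadic range of depths separately. It orders the triangles using the Clarkson–Shor bound on shallow cells [8], samples them, and forces a triangle into the sample when some point would otherwise become too shallow. A Chernoff bound shows that forcing is rare. Each round loses a constant factor.

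Chan, Grant, Könemann, and Sharpe [6] removed this loss and extended the theorem to abstract set systems with few shallow cells. See also the exposition in [14, Chapter 8] and the extension to multi-cover in [4]. Theirs is the simplest earlier proof that we know. Each of its rounds halves the depth and keeps an object with probability $\frac12+h$. The bias $h$ changes from round to round. It must be large enough for a Chernoff bound to overcome the number of shallow cells charged to an object, yet small enough for the product of the factors $1+2h$ to stay bounded.

### 1.1 Our Contribution

We give a simpler proof of Theorem 1. In both earlier proofs, the family passed to the next round must keep deep points deep whether or not the sample has hit them. Halving the depth in this way takes a survival probability of about $\frac12$, which leaves no room for error.

We instead put a sparse uniform sample straight into the net. The next round then has to serve only the points that this sample *missed*. These points can be kept at half their depth with a survival probability of $\frac14$. If any $m$ of the triangles have union complexity at most $\phi m$, the probability $\pi(L)$ that a given triangle is output therefore satisfies

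$$\pi(L)\le \frac{O(\log\phi)}{L}+\frac14\,\pi(L/2).$$

This gives $\pi(L)=O(\log\phi)/L$. The depth guarantee holds for every outcome of the sample, so no concentration inequality is needed.

Several ingredients are borrowed. Ordering the objects by repeatedly deleting one with a small charge is taken from [16]. Sampling and then repairing within the trapezoids of the uncovered region is the method of [9], and oversampling by a factor of $\log\phi$ appears in [3]. The calculation in Lemma 3 is the usual proof of the exponential decay lemma of Chazelle and Friedman [7]; see also [1]. To our knowledge, the new elements are the choice of charge and the recursion on the missed points. The bound $O(\log\phi)/L$ itself is due to [6].

The only nontrivial result that the proof quotes is the bound on the union complexity of fat triangles [12], on which [16] also relies.

**Organization of the Paper.** Section 2 recalls the trapezoidal decomposition, and Section 3 proves Theorem 1. Section 4 recalls its two applications, and Section 5 discusses the scope of the argument.

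## 2. PRELIMINARIES

The material in this section is standard.

**General position.** Form a set $X$ by choosing one point from each vertex, edge, and face of the arrangement of $T$. It suffices to cover the $L$-deep points of $X$.

Move the three lines bounding each triangle slightly outward, and then perturb them. If the motion is small enough, each triangle remains $2\rho$-fat and contains the same points of $X$ as before, now in its interior. We can also ensure that none of the $3n$ lines is vertical and that they cross in $\binom{3n}{2}$ points with distinct $x$-coordinates. This takes polynomial time: when the lines are fixed one at a time, each must avoid only $O(n)$ directions and $O(n^3)$ points. From now on, $T$ denotes the perturbed family.

**Union complexity.** Matoušek, Pach, Sharir, Sifrony, and Welzl [12] proved that, for fixed $\delta>0$, the boundary of the union of $m$ triangles with all angles at least $\delta$ consists of $O(m\log\log m)$ segments. This applies here because each angle $\theta$ of a $\rho$-fat triangle satisfies $\sin(\theta/2)\ge 1/(2\rho)$.

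**Trapezoids.** The *free region* of $S\subseteq T$ is the complement of its union. A *vertex* of $S$ is a triangle corner or a crossing of two edges that lies on the boundary of the union. The *wall* of a vertex is the maximal vertical segment through it in the closure of the free region. The walls cut the free region into open trapezoids, and we write $\mathrm{Trap}(S)$ for the set of these.

The top and bottom of a trapezoid $\Delta$ lie on triangle edges. Each of its left and right sides contains a vertex and lies on the wall of that vertex. (A side may be a single point, and an unbounded trapezoid lacks some of these four pieces.) Let $D(\Delta)$ be the set of at most six triangles that supply these edges and vertices. By general position, an edge is identified by its line and a vertex by its $x$-coordinate. Thus $D(\Delta)$ depends only on $\Delta$, and not on $S$.

**Lemma 2.** *There is a number $\phi=O(\log\log n)$, with $\phi\ge2$, such that the following hold for every $S\subseteq T$.*

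*(a) $|\mathrm{Trap}(S)|\le\phi|S|+1$.*

*(b) A trapezoid $\Delta$ of any subfamily of $T$ belongs to $\mathrm{Trap}(S)$ if and only if $D(\Delta)\subseteq S$ and no triangle of $S$ meets $\Delta$.*

*(c) If $S$ does not cover $x\in X$, then some $\Delta\in\mathrm{Trap}(S)$ meets every triangle of $T$ that contains $x$.*

*Proof.* (a) A vertex lies on the sides of at most three trapezoids, and every trapezoid has a side unless $S$ is empty. Now apply the union complexity bound.

(b) The conditions are clearly necessary. If they hold, then $\Delta$ lies in the free region of $S$. Hence its top and bottom lie on the boundary of the union, its defining vertices are vertices of $S$, and its sides lie on their walls. No wall cuts $\Delta$. Indeed, the vertex of such a wall would lie in the relative interior of the top or bottom of $\Delta$, so a second edge would cross there and enter $\Delta$.

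(c) Take a trapezoid whose closure contains $x$. A triangle containing $x$ has $x$ in its interior, so it meets this trapezoid. $\square$

By (b), every trapezoid $\Delta$ belongs to $\mathrm{Trap}(D(\Delta))$. So all the subfamilies of $T$ together have only $O(n^6)$ trapezoids, and these can be listed in polynomial time.

## 3. QUASI-UNIFORM SAMPLING

An *$r$-sample* of a family contains each member independently with probability $r$. Put

$$\ell=\lceil\ln(8\cdot3^6\phi)\rceil=O(\log\log\log n).$$

Fix for now a number $k>3\ell$, and let $p=3\ell/k$.

Let $U\subseteq T$, and let $\Delta$ range over the trapezoids of all subfamilies of $U$. Write $j(\Delta)$ for the number of triangles of $U$ that meet $\Delta$, and call $\Delta$ *heavy* if $j(\Delta)\ge k$. By Lemma 2(b), the probability that $\Delta$ is a trapezoid of an $r$-sample of $U$ is

$$P_r(\Delta)=r^{|D(\Delta)|}(1-r)^{j(\Delta)}.$$

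The *risk* of a triangle $t\in U$ is the expected number of heavy trapezoids of a $p$-sample of $U$ that meet $t$:

$$\mathrm{risk}(t,U)=\sum_{\Delta\text{ heavy},\ \Delta\cap t\neq\emptyset}P_p(\Delta).$$

**Lemma 3.** *Every nonempty $U\subseteq T$ contains a triangle $t$ with $\mathrm{risk}(t,U)\le\frac14$.*

*Proof.* We may assume that $|U|\ge k$, as otherwise no trapezoid is heavy. We compare the rate $p$ with the rate $q=p/3=\ell/k$. Since $q|U|\ge1$, Lemma 2(a) gives

$$\sum_\Delta P_q(\Delta)\le\phi q|U|+1\le2\phi q|U|.$$

We have $1-3q\le(1-q)^3\le(1-q)e^{-2q}$ and $|D(\Delta)|\le6$. So for a heavy $\Delta$, with $j=j(\Delta)$,

$$j\,P_p(\Delta)\le 3^6\cdot je^{-qj}\cdot e^{-qj}\cdot P_q(\Delta)\le 3^6\cdot\frac1q\cdot e^{-\ell}\cdot P_q(\Delta).$$

The last step uses $qj\le e^{qj}$ and $qj\ge qk=\ell$. Summing over the heavy trapezoids, we obtain

$$\sum_{t\in U}\mathrm{risk}(t,U)=\sum_{\Delta\text{ heavy}}j(\Delta)P_p(\Delta)\le2\cdot3^6\phi e^{-\ell}\,|U|\le\frac{|U|}4.\qquad\square$$

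### 3.1 Proof of Theorem 1

The following algorithm $\mathrm{Net}(F,\alpha)$ takes a family $F\subseteq T$ and a depth $\alpha\ge1$.

1. If $\alpha\le6\ell$, return $F$. Otherwise let $k=\alpha/2$ and $p=3\ell/k$.
2. Starting from $U=F$, repeatedly delete a triangle $t$ minimizing $\mathrm{risk}(t,U)$, until $U$ is empty. Let $U_t$ be the value of $U$ just before $t$ is deleted.
3. Draw a $p$-sample $R$ of $F$. Let $F'$ consist of those $t\in F$ that contain a point of $X$ that is $k$-deep in $U_t$ and is not covered by $R$.
4. Return $R\cup\mathrm{Net}(F',k)$.

We claim that *the output covers every point of $X$ that is $\alpha$-deep in $F$, and contains each $t\in F$ with probability at most $12\ell/\alpha$.* The proof is by induction on the number of recursive calls, which depends only on $\alpha$. Both assertions are immediate if the algorithm stops in Step 1.

**Coverage.** Suppose that $x\in X$ is $\alpha$-deep in $F$ and is not covered by $R$. List the triangles of $F$ containing $x$ in order of deletion. If $t$ is the $i$-th from the end, then $x$ has depth $i$ in $U_t$, so $t\in F'$ whenever $i\ge k$. Thus $F'$ omits fewer than $k$ of these triangles, of which there are at least $2k$. So $x$ is $k$-deep in $F'$, and the recursive call covers it.

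**Probability.** Fix $t\in F$, and suppose that $t$ enters $F'$ on account of a point $x$. By Lemma 2(c), some trapezoid of $R\cap U_t$ meets all the triangles containing $x$. This trapezoid meets $t$ and is heavy with respect to $U_t$. Since $U_t$ is fixed before $R$ is drawn, $R\cap U_t$ is a $p$-sample of $U_t$. The union bound and Lemma 3 therefore give

$$\Pr[t\in F']\le\mathrm{risk}(t,U_t)\le\tfrac14.$$

The recursive call returns a subfamily of $F'$. By induction, for each outcome of $R$, it returns any given member of $F'$ with probability at most $12\ell/k$. Hence

$$\Pr[t\text{ is output}]\le p+\frac14\cdot\frac{12\ell}{k}=\frac{6\ell}{k}=\frac{12\ell}{\alpha},$$

and the claim follows.

To obtain Theorem 1, run $\mathrm{Net}(T,\alpha)$ with $\alpha$ the largest power of two not exceeding $L$. All $L$-deep points are covered, and each triangle is output with probability at most $24\ell/L=O(\log\log\log n)/L$. There are $O(\log n)$ calls. Each evaluates $O(n^2)$ risks, and each risk is a sum of $O(n^6)$ explicit terms. The sampling rates are dyadic rationals, so fair coins suffice, and the running time is polynomial. $\square$

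## 4. WEIGHTED SET COVER AND FRACTIONAL PACKING

For completeness, we recall how the two applications in [16] follow from Theorem 1. These reductions are not new.

**Corollary 4.** *Let $P$ be a finite set of points in the plane, covered by a family of $\rho$-fat triangles with positive weights. In randomized polynomial time one can find a subfamily covering $P$ whose expected weight is $O(\log\log\log|P|)$ times the optimum.*

*Proof.* Among triangles containing the same points of $P$, keep only a cheapest one. Half-planes cut out $O(|P|^2)$ subsets of $P$, so $n=O(|P|^6)$ triangles remain. Let $(y_t)$, with $0\le y_t\le1$, be an optimal fractional cover, and let $\lambda$ be its weight. Take $\lfloor2ny_t\rfloor$ copies of each triangle $t$. There are at most $2n^2$ copies, their total weight is at most $2n\lambda$, and each point of $P$ lies in at least $2n-n=n$ of them. Apply Theorem 1 to the copies with $L=n$. $\square$

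**Corollary 5.** *Suppose that every point of a planar set $P$ is $L$-deep in a family of $n$ $\rho$-fat triangles, where $1\le L\le n$. Then the subfamilies covering $P$ can be given nonnegative values with sum $\Omega(L/\log\log\log n)$, so that those containing any one triangle have total value at most 1.*

*Proof.* Give each subfamily the value $L/(24\ell)$ times the probability that the algorithm of Section 3.1 outputs it. $\square$

## 5. CONCLUSIONS

The union complexity enters the proof only through $\phi$, and the resulting probability is $O(\log\phi)/L$. Aronov, de Berg, Ezra, and Sharir [2] showed that the union of $m$ triangles of bounded fatness has complexity $O(m\log^*m)$. Using this in Lemma 2(a) improves the bound in Theorem 1 to $O(\log\log^*n)/L$, as it does for the method of [6].

More generally, Section 3 uses only the three properties in Lemma 2, the constant bound on $|D(\Delta)|$, and the ability to list the regions together with the objects that define and meet them. It therefore applies to any objects whose free regions have such a decomposition, which is essentially the setting of [9].

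The theorem of Chan et al. [6] is more general, since it assumes only a bound on the number of shallow cells, and we have not reproved it in that generality. We have also made no attempt to reduce the running time, which is a large polynomial. It would be interesting to compute a suitable deletion order in near-linear time.
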